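# A short proof of weak convergence for a nonspreading mapping and a sequence of nonexpansive mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the weak convergence theorem of Plubtieng and Chornphrom for the iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)ST_nx_n$, where $S$ is nonspreading and the $T_n$ are nonexpansive. The proof consists of one descent estimate and three uses of one identity. We keep their assumptions on the fixed point sets and their inequality for $\|T_nx_n-v\|$, but pointwise convergence of $\{T_n\}$ replaces the AKTT-condition. A short additional argument allows $0\le\alpha_n\le b<1$. We apply the result to equilibrium problems with firmly nonexpansive resolvents whose parameters have a positive limit.

**Keywords:** Common fixed point, Nonexpansive mapping, Nonspreading mapping, Weak convergence, Equilibrium problem.

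## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F(T)$ is the fixed point set of a mapping $T$. A mapping $T$ is *nonexpansive* when $\|Tx-Ty\|\le\|x-y\|$, and *firmly nonexpansive* when

$$\|Tx-Ty\|^2\le\langle x-y,Tx-Ty\rangle,$$

for all $x,y$ in its domain. Following Kohsaka and Takahashi [8], we call $S:C\to C$ *nonspreading* when

$$2\|Sx-Sy\|^2\le\|Sx-y\|^2+\|x-Sy\|^2\qquad(x,y\in C).\tag{1.1}$$

To approximate common fixed points of a sequence $\{T_n\}$ of nonexpansive mappings, Aoyama, Kimura, Takahashi and Toyoda [1] imposed a summability hypothesis, now called the AKTT-condition. In the form used in [10], it reads

$$\sum_{n=1}^\infty\sup_{x\in C}\|T_{n+1}x-T_nx\|<\infty .$$

Building on work of Iemoto and Takahashi [6], Plubtieng and Chornphrom [10, Theorem 3.1] studied the iteration

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)ST_nx_n.\tag{1.2}$$

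They proved weak convergence to a common fixed point under the AKTT-condition and the hypotheses of Theorem 3.1 below, with (ii) assumed at every common fixed point.

Their proof begins with two descent estimates. It then uses the demiclosedness lemma of [6] for $S$, the uniform convergence of $T_n$ to a limit $T$, and two arguments by contradiction from Opial's condition [9]. The first of these shows that weak cluster points are fixed by $T$, and the second shows that they coincide. Later literature offers efficient versions of the separate components. See Kohsaka [7, Lemma 4.1 and Theorem 4.5] for demiclosedness of nonspreading mappings, Cegielski, Reich and Zalas [4] for sequences of mappings, and Arakcheev and Bauschke [2, Corollary 2.3] for Opial's lemma. A proof assembled from these results still needs demiclosedness for each kind of mapping and a further result for uniqueness.

In this paper, we replace everything after the descent estimate by a single observation: no other point is asymptotically as close to a sequence as a weak cluster point $z$ is. We apply it to $Tz$, to $Sz$ and to a second cluster point. We compare $T_n$ with $T$ only at $z$, so neither uniform convergence nor an estimate of $x_n-Tx_n$ is needed. One descent estimate suffices, and no result of fixed point theory is quoted in the proof.

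The tools are classical, and the contribution is the shorter route. The observation above is a form of Opial's condition [9]. The descent estimate is [10, (3.2)] with one discarded term retained, and the cancellation that we use in (1.1) also occurs in [7, Lemma 4.1].

## 2 Preliminaries

A *weak cluster point* of a sequence is the weak limit of a subsequence. A bounded sequence in $C$ has a weak cluster point, all such points lie in $C$, and the sequence converges weakly if there is only one [3, Chapters 2 and 3]. We also use the identity

$$\|\alpha p+(1-\alpha)q\|^2=\alpha\|p\|^2+(1-\alpha)\|q\|^2-\alpha(1-\alpha)\|p-q\|^2.\tag{2.1}$$

As usual, $o(1)$ denotes a real sequence tending to $0$. Since $\|p\|^2-\|q\|^2=\langle p-q,p+q\rangle$, bounded sequences satisfy

$$p_n-q_n\to0\quad\Longrightarrow\quad\|p_n\|^2=\|q_n\|^2+o(1).\tag{2.2}$$

**Lemma 2.1.** *Let $z$ be a weak cluster point of a sequence $\{x_n\}$ in $H$. If $u\in H$ satisfies*

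$$\|x_n-u\|^2\le\|x_n-z\|^2+o(1),$$

*then $u=z$.*

*Proof.* Pass to the upper limit, along a subsequence converging weakly to $z$, in

$$\|u-z\|^2=\|x_n-u\|^2-\|x_n-z\|^2+2\langle x_n-z,u-z\rangle.\qquad\square$$

## 3 Weak convergence theorem

The following statement contains [10, Theorem 3.1]. We start from an arbitrary $x_1\in C$, so an initial step with index $0$, as in [10], makes no difference.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space. Let $S:C\to C$ be nonspreading and let $T_n:C\to C$, $n\ge1$, be nonexpansive, with $F:=F(S)\cap\bigcap_{n}F(T_n)\neq\emptyset$. Let $0<a\le\alpha_n\le b<1$, and let $\{x_n\}$ be generated by (1.2) from $x_1\in C$. Assume that*

*(i) $Ty:=\lim_nT_ny$ exists for every $y\in C$, and $F(T)=\bigcap_nF(T_n)$;*

*(ii) for some $v\in F$ and some real sequence $c_n\to0$,*

$$\|T_nx_n-v\|^2\le\|x_n-v\|^2-\|x_n-T_nx_n\|^2+c_n .$$

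*Then $\{x_n\}$ converges weakly to a point of $F$.*

*Proof.* Write $y_n=T_nx_n$ and let $v\in F$ be arbitrary. By (1.1) for the pair $(y_n,v)$ and the nonexpansiveness of $T_n$,

$$\|Sy_n-v\|\le\|y_n-v\|\le\|x_n-v\|.$$

Thus $d_n:=\|x_n-v\|^2-\|y_n-v\|^2\ge0$, and (2.1) gives

$$\|x_{n+1}-v\|^2\le\|x_n-v\|^2-(1-\alpha_n)\big(d_n+\alpha_n\|x_n-Sy_n\|^2\big).\tag{3.1}$$

Hence $\lim_n\|x_n-v\|$ exists, and $\{x_n\}$, $\{y_n\}$, $\{Sy_n\}$ are bounded. Since $\alpha_n\le b<1$, both $d_n$ and $\alpha_n\|x_n-Sy_n\|^2$ tend to $0$. For the point $v$ in (ii), that hypothesis reads $\|x_n-y_n\|^2\le d_n+c_n$. As $\alpha_n\ge a>0$, we conclude that

$$x_n-y_n\to0\qquad\text{and}\qquad x_n-Sy_n\to0.\tag{3.2}$$

Let $z\in C$ be a weak cluster point of $\{x_n\}$. The definitions of the two classes of mappings give

$$\begin{aligned}\|y_n-T_nz\|^2&\le\|x_n-z\|^2,\\ 2\|Sy_n-Sz\|^2-\|y_n-Sz\|^2&\le\|Sy_n-z\|^2.\end{aligned}$$

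By (3.2), (i) and (2.2), we may replace $y_n$ and $Sy_n$ by $x_n$, and $T_nz$ by $Tz$, at a cost of $o(1)$:

$$\begin{aligned}\|x_n-Tz\|^2&\le\|x_n-z\|^2+o(1),\\ \|x_n-Sz\|^2&\le\|x_n-z\|^2+o(1).\end{aligned}$$

Lemma 2.1 yields $Tz=z=Sz$, so $z\in F$ by (i).

Any two weak cluster points $z,w$ therefore lie in $F$, and we can name them so that $\lim_n\|x_n-w\|\le\lim_n\|x_n-z\|$. Lemma 2.1 yields $w=z$. Hence $\{x_n\}$ converges weakly to $z\in F$. $\square$

This completes the proof of the theorem of [10]. The remaining results are complements to it.

**Theorem 3.2.** *Theorem 3.1 remains true if its condition on $\{\alpha_n\}$ is weakened to $0\le\alpha_n\le b<1$. In particular, it covers the iteration $x_{n+1}=ST_nx_n$.*

*Proof.* The bound $\alpha_n\ge a$ was used only to obtain $x_n-Sy_n\to0$. Without it, the sequences are still bounded, $x_n-y_n\to0$, and

$$\|x_{n+1}-Sy_n\|^2=\alpha_n^2\|x_n-Sy_n\|^2\le\alpha_n\|x_n-Sy_n\|^2\to0 .$$

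So it suffices to prove that $x_{n+1}-x_n\to0$.

For $k\ge0$, put $D_k=\limsup_n\|x_{n+k}-x_n\|^2$. For fixed $k\ge1$, apply (1.1) to the pair $(y_{n+k},y_n)$ and use (2.2). This gives

$$2\|x_{n+k+1}-x_{n+1}\|^2\le\|x_{n+k+1}-x_n\|^2+\|x_{n+k}-x_{n+1}\|^2+o(1).$$

Hence $2D_k\le D_{k+1}+D_{k-1}$, that is, the increments of $\{D_k\}$ are nondecreasing. Since $D_0=0$, it follows that $D_k\ge kD_1$. But $\{D_k\}$ is bounded, so $D_1=0$. $\square$

When every $T_n$ is the identity, the cases $\alpha_n\equiv0$ and $\inf_n\alpha_n(1-\alpha_n)>0$ are known; see [7, Theorems 4.8 and 5.3]. The idea of deriving $x_{n+1}-x_n\to0$ from an inequality such as (1.1), applied to pairs of iterates, comes from Suzuki [11]; see also [7, Lemmas 2.5 and 4.6].

**Corollary 3.3.** *Let $S:C\to C$ be nonspreading and let $T_n:C\to C$ be firmly nonexpansive. Assume (i), $F:=F(S)\cap\bigcap_nF(T_n)\ne\emptyset$ and $0\le\alpha_n\le b<1$. Then every sequence in $C$ generated by (1.2) converges weakly to a point of $F$.*

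*Proof.* Each $T_n$ is nonexpansive by the Cauchy–Schwarz inequality. For $v\in F$ and $y_n=T_nx_n$, we have $\langle x_n-v,y_n-v\rangle\ge\|y_n-v\|^2$. Expanding $\|(x_n-v)-(y_n-v)\|^2$ therefore gives (ii) with $c_n=0$, and Theorem 3.2 applies. $\square$

**Remark 3.4.** Condition (i) does not imply the AKTT-condition. On the closed unit ball of $\ell^2$, with standard basis $\{e_n\}$, the firmly nonexpansive mappings $T_nx=\langle x,e_n\rangle e_n$ satisfy (i) with $T=0$, although $\|T_{n+1}e_n-T_ne_n\|=1$ for all $n$.

Condition (ii) cannot be omitted. Take $C=\mathbb R$, $T_nx=-x$ and $Sx=|x|$. The mapping $S$ is nonspreading because $\big||x|-|y|\big|$ exceeds neither $\big||x|-y\big|$ nor $\big|x-|y|\big|$. Here (i) holds and $F=\{0\}$, but $x_1=1$ gives $x_n=1$ for all $n$.

## 4 Applications

Dropping the AKTT-condition also shortens the application to equilibrium problems. For a bifunction $G:C\times C\to\mathbb R$, put

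$$EP(G)=\{z\in C: G(z,y)\ge0\text{ for all }y\in C\}.$$

We make the following assumption.

**(R)** For each $r>0$ and $x\in H$, there is exactly one point $z=J_rx\in C$ such that

$$G(z,y)+\frac1r\langle y-z,z-x\rangle\ge0\qquad\text{for all }y\in C,\tag{4.1}$$

and each $J_r:H\to C$ is firmly nonexpansive.

Sufficient conditions for (R) are given by Combettes and Hirstoaga [5] for monotone bifunctions. Wang, Marino and Wang [12] give such conditions for $G(z,y)=\psi(z,y)+\langle Az,\eta(y,z)\rangle$ with a relaxed monotone mapping $A$, which is the case considered in [10].

**Theorem 4.1.** *Let $G$ satisfy (R), and let $S:C\to C$ be nonspreading with $F(S)\cap EP(G)\ne\emptyset$. Let $0\le\alpha_n\le b<1$, and let $r_n>0$ with $r_n\to r\in(0,\infty)$. Then, for every $x_1\in C$, the sequence*

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)SJ_{r_n}x_n$$

*converges weakly to a point of $F(S)\cap EP(G)$.*

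*Proof.* By (4.1), $F(J_s)=EP(G)$ for every $s>0$. Fix $x\in C$, and put $z=J_rx$ and $x'=z+\frac sr(x-z)$. Since $(z-x')/s=(z-x)/r$, (4.1) gives $J_sx'=z$, which is the classical resolvent identity. Hence

$$\|J_sx-J_rx\|\le\|x-x'\|=\Big|1-\frac sr\Big|\,\|x-z\|.$$

Thus $J_{r_n}x\to J_rx$, and Corollary 3.3 applies to the restrictions of $J_{r_n}$ to $C$. $\square$

The proof of [10, Theorem 4.4] uses (R), through [12], and the bound $\inf_nr_n>0$, although neither is listed in that statement. Under this bound, its hypothesis $\sum_n|r_{n+1}-r_n|<\infty$ implies $r_n\to r>0$. Theorem 4.1 therefore covers the case treated by that proof. We make no claim for $r_n\to0$.
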